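\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\sh}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tx}{\tilde{x}}

\begin{document}

\title[Infinite Networks of Chen--Fliess Series]{Existence, Convergence and Gevrey Order of Generating Series for Infinite Networks of Chen--Fliess Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A countable set of systems is considered, each given by a Chen--Fliess series with at most $m$ inputs, and all obeying one coefficient bound of Gevrey order $\sigma\geq 1$. The interconnection is affine in the node outputs and in the external inputs. This covers additive networks and multiplicative networks with a bounded number of factors. The worst case growth of the network's generating series is bounded above and below, with constants independent of the network, in terms of weighted counts of trees with at most one branch point. This yields conditions for the series to exist, to have a given Gevrey order $s\geq\sigma$ and, when $\sigma=1$, to converge locally. The conditions are sufficient for all real weights. For nonnegative weights they are also necessary if the conclusion is to hold for all admissible nodes. An additive network with arbitrary real weights is shown to have a locally convergent series for every uniformly locally convergent choice of nodes if and only if the absolute row sums of its weights are bounded upstream of the output.
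\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Large networks of control systems are often idealized as having infinitely many nodes, so that the conclusions drawn do not depend on their size. The available theory uses state space models; see \cite{DP} for stability and \cite{CD} for stochastic dynamics on graphs of unbounded degree. The aim here is to decide when such a network has a Chen--Fliess series representation \cite{Fliess} if each node is known only through its own series. For finitely many single-input, single-output nodes, Gray and Ebrahimi-Fard proved that additive and multiplicative networks have generating series given by iterated formal Lie derivatives \cite[Theorems 5.1 and 5.2]{GE}. They left convergence open. Gray, Duffaut Espinosa and Ebrahimi-Fard settled it for finite additive networks \cite[Theorem 4]{GDE}, following the analysis of a single feedback loop by Thitsa and Gray \cite{TG}. Static feedback and multivariable multiplicative feedback were studied in \cite{VG,EV}. All of this work concerns finitely many systems, and the growth constant in \cite{GDE} increases linearly with their number. In an infinite network the generating series can diverge or fail to exist.

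This paper treats countable networks of multi-input nodes which share a coefficient bound of Gevrey order $\sigma\geq1$, under a coupling law that includes both interconnections in \cite{GE}. The main result, Theorem~\ref{th:estimate}, is a two-sided estimate of the worst case coefficient growth. Although a coefficient is a sum over all rooted trees, only those with at most one branch point, called \emph{spiders}, enter the estimate. Criteria follow for existence and for every Gevrey order $s\geq\sigma$ (Theorem~\ref{th:criteria}). For locally convergent nodes the convergence criterion is linear: a source vector must be an analytic vector, in the sense of Nelson \cite{Nelson}, of the gain matrix in the supremum norm. The series then solves the network equations for small inputs (Theorem~\ref{th:convergence}). The gain matrix need not be bounded. It should be stressed that these criteria are sufficient for all real weights but are proved necessary only for nonnegative ones. For additive networks of arbitrary uniformly locally convergent nodes, the sign restriction is removed in Theorem~\ref{th:additive}.

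Three ideas are borrowed. Comparison with a maximal network comes from \cite{GDE,TG}, and the tree expansion of a differential equation is classical \cite{Butcher}. Comparing tree counts by H\"older's inequality goes back to Sidorenko \cite{Sidorenko}, who showed that among trees of a given size the star has the most homomorphisms into any undirected graph; see also \cite{JK,LM}. The trees needed here are rooted, directed, weighted at the leaves and integrated in time, and the corresponding inequality is proved in Section~\ref{sec:spiders}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:networks} defines networks and their generating series. Spiders are the subject of Section~\ref{sec:spiders}. Section~\ref{sec:main} contains the main theorems and some examples, and the last section lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Let $X$ be a finite or countable alphabet containing a letter $x_0$, and let $X^\ast$ be its set of words. The length of a word $\eta$ is $|\eta|$, the empty word is $\emptyset$, and $\one=1\emptyset$. For a real formal power series $c=\sum_{\eta}\langle c,\eta\rangle\eta$ put
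\[
\|c\|_k=\sum_{|\eta|=k}|\langle c,\eta\rangle|.
\]
The series has \emph{Gevrey order} $s$ if $\|c\|_k\leq D^{k+1}k!^s$ for some $D$ and all $k\geq0$. It is \emph{locally convergent} if it has Gevrey order $1$. For finite alphabets these are the usual notions. The shuffle product is the bilinear product with unit $\one$ satisfying
\[
(x_i\eta)\sh(x_j\xi)=x_i(\eta\sh x_j\xi)+x_j(x_i\eta\sh\xi).
\]
The left shift $x_i^{-1}$, defined by $\langle x_i^{-1}c,\eta\rangle=\langle c,x_i\eta\rangle$, is a derivation of this product.

Assign an integrable function $u_i$ on $[0,T]$ to each letter $x_i$, with $u_0=1$. The Chen--Fliess series of $c$ is $F_c[u]=\sum_\eta\langle c,\eta\rangle E_\eta[u]$, where
\[
E_\emptyset[u]=1,\qquad E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau .
\]
One has $F_cF_d=F_{c\sh d}$ for polynomials $c,d$ \cite{Fliess}. Induction on $|\eta|$ gives
\begin{equation}\label{eq:Ebound}
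|E_\eta[u](t)|\leq\frac{1}{|\eta|!}\Big(\int_0^t\sup_i|u_i(\tau)|\,d\tau\Big)^{|\eta|}.
\end{equation}

Nonnegative quantities may take the value $\infty$, with $0\cdot\infty=0$. For power series in one variable $t$, the notation $f\preceq g$ means inequality of all coefficients, and $\int f$ is the primitive vanishing at zero. Products, powers and inequalities of vectors are taken componentwise. For a series $c$ with nonnegative coefficients let $\chi(c)=\sum_k\|c\|_kt^k/k!$. The shuffle of two words of lengths $j$ and $k$ is a sum of $\binom{j+k}{j}$ words. Hence for nonnegative series
\begin{equation}\label{eq:chi}
\chi(c\sh d)=\chi(c)\chi(d),\qquad \chi(x_ic)={\textstyle\int}\chi(c).
\end{equation}

\section{Formal Networks}
\label{sec:networks}

From now on $X=\{x_0,\ldots,x_m\}$ is the alphabet of the nodes. The external inputs $v_a$ are indexed by a finite or countable set $A$ containing $0$, with $v_0=1$. Their alphabet is $\tilde X=\{\tx_a:a\in A\}$.

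\begin{definition}
A \emph{network} consists of a finite or countable set $I$, a series $c_i$ over $X$ for each $i\in I$, and real \emph{weights} $B^a_{ip}$ and $W^a_{ipj}$. Its equations are
\begin{equation}\label{eq:network}
y_i=F_{c_i}[u_i],\qquad u_{ip}=\sum_{a\in A}v_a\Big(B^a_{ip}+\sum_{j\in I}W^a_{ipj}y_j\Big),\quad p=1,\ldots,m.
\end{equation}
\end{definition}

Setting $B^a_{i0}=\delta_{a0}$ and $W^a_{i0j}=0$ extends the formula to $u_{i0}=1$. A system with several outputs is represented by several nodes receiving the same inputs.

\begin{example}\label{ex:types}
An \emph{additive} network has $m=1$ and $u_i=v_i+\sum_jW_{ij}y_j$. A \emph{multiplicative} network of single-input nodes has $u_i=w_iv_i\prod_{j\in J_i}y_j$, where each $J_i\subseteq I$ has at most $m$ elements. To write it in the form \eqref{eq:network}, adjoin for each $i$ a node $i^\ast$ with inputs $u_j$, $j\in J_i$. Its series is the shuffle product of the $c_j$, $j\in J_i$, each written with its own input letter. Then $y_{i^\ast}=\prod_{j\in J_i}y_j$ and $u_i=w_iv_iy_{i^\ast}$. The networks in \cite{GE} are the cases where $I$ is finite and $J_i=I$. The two types can be mixed freely.
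\end{example}

Let $d_i$ and $e_{i,\xi}$ denote the generating series over $\tilde X$ of $y_i$ and $E_\xi[u_i]$, respectively. The formal version of \eqref{eq:network} is $e_{i,\emptyset}=\one$ together with
\begin{equation}\label{eq:recursion}
\begin{aligned}
e_{i,x_p\xi}&=\sum_{a\in A}\tx_a\Big[\Big(B^a_{ip}\one+\sum_{j\in I}W^a_{ipj}d_j\Big)\sh e_{i,\xi}\Big],\\
d_i&=\sum_{\xi\in X^\ast}\langle c_i,\xi\rangle e_{i,\xi}.
\end{aligned}
\end{equation}
Since $e_{i,\xi}$ contains no word shorter than $\xi$, this is a recursion on word length. Multiplying it out expresses $\langle d_i,\eta\rangle$ as a countable sum of \emph{terms}. By induction, each term is a product of weights and at most $|\eta|+1$ node coefficients. An output node $o\in I$ is fixed for the rest of the paper.

\begin{definition}
The generating series $d_o$ is \emph{well defined} if for each $k$ the terms of all the coefficients $\langle d_o,\eta\rangle$, $|\eta|=k$, form an absolutely summable family.
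\end{definition}

A \emph{finite subnetwork} retains finitely many nodes and inputs, including $o$ and $v_0$. The following lemma connects the definition with the formal realizations of \cite{GE,KS}. For a finite network, regard $\langle\xi,z_i\rangle$, $\xi\neq\emptyset$, as commuting coordinates which vanish at $z=\one$, and set $\langle\emptyset,z_i\rangle=1$. Put $\hat c_j=\sum_\xi\langle c_j,\xi\rangle\langle\xi,z_j\rangle$. The formal Lie derivative $L_a$ is the derivation of power series in these coordinates given by
\[
L_a\langle x_p\xi,z_i\rangle=\Big(B^a_{ip}+\sum_jW^a_{ipj}\hat c_j\Big)\langle\xi,z_i\rangle .
\]

\begin{lemma}\label{le:Lie}
If $I$ and $A$ are finite, then $d_o$ is well defined and
\begin{equation}\label{eq:Lie}
\langle d_o,\tx_{a_1}\cdots\tx_{a_k}\rangle=L_{a_k}\cdots L_{a_1}\hat c_o(\one).
\end{equation}
In general, a well defined $d_o$ is the limit in each $\|\cdot\|_k$ of the series \eqref{eq:Lie} along any increasing sequence of finite subnetworks which exhausts the network.
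\end{lemma}

\begin{proof}
A finite network has finitely many terms for each word length. Substitute $e_{i,\xi}$ for $\langle\xi,z_i\rangle$, and replace products by shuffles. This preserves constant terms and sends $\hat c_j$ to $d_j$. By \eqref{eq:recursion} it carries the derivation $L_a$ to $\tx_a^{-1}$, which proves \eqref{eq:Lie}. In general, a subnetwork keeps precisely those terms whose indices it retains. Each term has finitely many indices, so dominated convergence applies.
\end{proof}

The zero-input responses of the nodes act as sources in the network, and their size will be recorded separately. Fix $\sigma,K,M\geq1$ and $\beta\in[0,1]^I$. Define $\bar c_i$ by
\[
\langle\bar c_i,\xi\rangle=
\begin{cases}
\beta_iKM^{|\xi|}|\xi|!^\sigma&\text{if }\xi=x_0^k\text{ for some }k\geq0,\\
KM^{|\xi|}|\xi|!^\sigma&\text{otherwise.}
\end{cases}
\]
A family $(c_i)$ belongs to $\cC_\sigma(\beta)$ if there are $K,M\geq1$, called its constants, such that $|\langle c_i,\xi\rangle|\leq\langle\bar c_i,\xi\rangle$ for all $i$ and $\xi$. Thus $\cC_1(1)$ consists of all \emph{uniformly locally convergent} families. When $\beta=0$ the nodes are \emph{at rest}, that is, zero input produces zero output.

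\begin{definition}
The \emph{gain matrix} $\Gamma$ and the \emph{source vector} $b$ are
\[
\Gamma_{ij}=\sum_{p=1}^m\sum_{a\in A}|W^a_{ipj}|,\qquad b=b^0+\Gamma\beta,\quad\text{where}\quad b^0_i=\sum_{p=1}^m\sum_{a\in A}|B^a_{ip}|.
\]
The set of nodes \emph{upstream} of $o$ is $I_o=\{i:(\Gamma^l)_{oi}>0\text{ for some }l\geq0\}$.
\end{definition}

Nodes outside $I_o$ have no effect on $d_o$. The \emph{maximal network} is obtained by replacing each $c_i$ by $\bar c_i$ and each weight by its absolute value. Its series $\bar d_i$ and $\bar e_{i,\xi}$ always exist with coefficients in $[0,\infty]$, and its terms dominate those of the original network. So if all $\|\bar d_o\|_k$ are finite, then $d_o$ is well defined and
\begin{equation}\label{eq:domination}
|\langle d_o,\eta\rangle|\leq\langle\bar d_o,\eta\rangle,\qquad\eta\in\tilde X^\ast .
\end{equation}
For a vector $f$ of power series or functions of $t$, write $\cP f=\int\Gamma f$.

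\begin{lemma}\label{le:majorant}
Let $Y_i=\chi(\bar d_i)$ and $Z=tb^0+\cP Y$. Then
\[
Y=K\beta h_0+K\sum_{n\geq1}h_nZ^n,\qquad
h_n=\sum_{q\geq0}\binom{n+q}{q}M^{n+q}(n+q)!^{\sigma-1}t^q .
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $U_n=\sum_{|\xi|=n}\chi(\bar e_{i,\xi})$. From \eqref{eq:chi} and \eqref{eq:recursion}, $U_0=1$ and $U_{n+1}=\int(1+Z_i')U_n$. Hence $U_n=(t+Z_i)^n/n!$. The word $x_0^n$ contributes $t^n/n!$ to this sum. Therefore
\[
Y_i=K\sum_{n\geq0}M^nn!^{\sigma-1}\big[(t+Z_i)^n-t^n+\beta_it^n\big],
\]
and it remains to collect powers of $Z_i$.
\end{proof}

Since $K,M\geq1$, the lemma gives
\begin{equation}\label{eq:lower}
Y\succeq\beta+KMZ,\qquad Y\succeq n!^{\sigma-1}Z^n\quad(n\geq1),\qquad Y\succeq Z\succeq\cP Y .
\end{equation}
In particular, if $Y_o$ has finite coefficients, then so do $Y_i$, $Z_i$ and $\chi(\bar e_{i,\xi})$ for every $i\in I_o$. In that case \eqref{eq:recursion} holds on $I_o$ with absolutely convergent sums.

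\section{Spiders}
\label{sec:spiders}

A spider is a rooted tree consisting of a path with $l\geq0$ edges followed by $n\geq1$ legs, each with $r\geq1$ edges. Its \emph{size} is $l+nr$.

\begin{definition}
Let $g_r=\Gamma^{r-1}b/r!$, with components $g_{r,i}$. The \emph{weight} of a spider is
\[
S(l,r,n)=\frac{(nr)!}{(l+nr)!}\sum_{i\in I}(\Gamma^l)_{oi}\,g_{r,i}^n .
\]
The \emph{spider growth} of the network is the nondecreasing sequence
\[
\Lambda_k=\max_{l+nr\leq k}\big(n!^{\sigma-1}S(l,r,n)\big)^{1/(l+nr)},\qquad k\geq1 .
\]
\end{definition}

Note that $\cP^{r-1}(tb)=g_rt^r$. The $o$-th component of $\cP^l((g_rt^r)^n)$ is therefore $S(l,r,n)t^{l+nr}$.

A \emph{forest} $\omega=(\tau_1,\ldots,\tau_n)$ is a nonempty sequence of plane rooted trees. Joining their roots to a new root gives a tree $[\omega]$. Let $|\omega|$ be the number of vertices and $N(\omega)$ the number of leaves, where the one-vertex tree $\bullet$ has one leaf. Define vectors of functions of $t$ by
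\[
f_\bullet=tb,\qquad f_\omega=f_{\tau_1}\cdots f_{\tau_n},\qquad f_{[\omega]}=\cP f_\omega .
\]
Each $f_\omega$ is homogeneous of degree $|\omega|$ in $t$. Its $i$-th component at time $t$ is written $f_\omega(i,t)$. The next theorem bounds every forest in terms of spiders.

\begin{theorem}\label{th:spider}
In a finite network, every forest $\omega$ with $j$ vertices satisfies
\[
N(\omega)!^{\sigma-1}f_\omega(o,1)\leq\Lambda_{2j}^{\,j}.
\]
\end{theorem}

\begin{proof}
Fix $j$ and a number $\Lambda>\Lambda_{2j}$. Define $\Phi$ on $[1,\infty)$ by setting $\Phi(n)=\Lambda^jn!^{1-\sigma}$ at the integers and interpolating $\log\Phi$ linearly. As $\sigma\geq1$, the function $\log\Phi$ is concave.

All functions below are nonnegative and continuous on $I\times[0,1]$. For $r\geq0$, each value of $\cP^rf$ is the integral of $f$ against a positive measure. H\"older's inequality thus gives
\begin{equation}\label{eq:Holder}
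\cP^r(f^{1-\theta}h^\theta)\leq(\cP^rf)^{1-\theta}(\cP^rh)^\theta,\qquad0\leq\theta\leq1 .
\end{equation}
Write $[f]_{l,r,p}=\cP^l\big((\cP^rf)^p\big)(o,1)$. Given real $k,N\geq1$, say that $f$ has \emph{type} $(k,N)$ if
\[
[f]_{l,r,p}\leq\Phi(pN)
\]
for all integers $l,r\geq0$ and real $p\geq1$ with $l+p(r+k)=j$. Four facts will be established.

\smallskip\noindent\emph{(i) The function $f_\bullet$ has type $(1,1)$.} Let $l+p(r+1)=j$, and write $p=n+\theta$ with $n\geq1$ an integer and $0\leq\theta<1$. By \eqref{eq:Holder},
\[
[f_\bullet]_{l,r,p}\leq S(l,r+1,n)^{1-\theta}S(l,r+1,n+1)^\theta .
\]
Both spiders have size at most $2j$, and the corresponding weighted mean of their sizes is $j$. So the right side is at most $\Lambda^j(n!^{1-\theta}(n+1)!^\theta)^{1-\sigma}=\Phi(p)$.

\smallskip\noindent\emph{(ii) If $f$ has type $(k,N)$, then $\cP f$ has type $(k+1,N)$.} This is the identity $[\cP f]_{l,r,p}=[f]_{l,r+1,p}$.

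\smallskip\noindent\emph{(iii) If $f$ has type $(k,N)$ and $q>1$, then $f^q$ has type $(qk,qN)$.} Let $l+p(r+qk)=j$. If $p=1$, then $[f^q]_{l,r,1}=[f]_{l+r,0,q}\leq\Phi(qN)$. If $p>1$, put
\[
p_1=\frac{j-l}{r+k},\qquad p_2=\frac{j-l-r}{k},\qquad\theta=\frac{p_1-p}{p_1-1},\qquad\epsilon=\frac{\theta}{p}.
\]
Then $p_1>p$, $p_2>q$ and $0<\epsilon<\theta<1$. The relations $(p_2-1)k=(p_1-1)(r+k)$ and $(p_1-p)(r+k)=p(q-1)k$ give $\theta(p_2-1)=p(q-1)$. Also $(1-\theta)p_1=p-\theta$. Hence
\[
1-\epsilon+\epsilon p_2=q,\qquad(1-\epsilon)p=(1-\theta)p_1,\qquad(1-\theta)p_1+\theta p_2=pq .
\]
The first two identities and \eqref{eq:Holder} show that
\[
\big(\cP^r(f^q)\big)^p\leq\big((\cP^rf)^{p_1}\big)^{1-\theta}\big(\cP^r(f^{p_2})\big)^\theta .
\]
Apply $\cP^l$ and use \eqref{eq:Holder} again. Since $l+p_1(r+k)=l+r+p_2k=j$,
\[
[f^q]_{l,r,p}\leq[f]_{l,r,p_1}^{1-\theta}[f]_{l+r,0,p_2}^{\theta}\leq\Phi(p_1N)^{1-\theta}\Phi(p_2N)^\theta\leq\Phi(pqN).
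\]
The last step uses concavity and the third identity.

\smallskip\noindent\emph{(iv) If $f$ and $h$ have types $(k,N)$ and $(k',N')$, then $fh$ has type $(k+k',N+N')$.} Let $\theta=k'/(k+k')$. By (iii), $f^{1/(1-\theta)}$ has type $(k+k',N/(1-\theta))$, and $h^{1/\theta}$ has type $(k+k',N'/\theta)$. When $l+p(r+k+k')=j$, two applications of \eqref{eq:Holder} give
\begin{align*}
[fh]_{l,r,p}&\leq[f^{1/(1-\theta)}]_{l,r,p}^{1-\theta}\,[h^{1/\theta}]_{l,r,p}^{\theta}\\
&\leq\Phi\Big(\frac{pN}{1-\theta}\Big)^{1-\theta}\Phi\Big(\frac{pN'}{\theta}\Big)^\theta\leq\Phi\big(p(N+N')\big).
\end{align*}

Induction using (i), (ii) and (iv) shows that every $f_\omega$ has type $(|\omega|,N(\omega))$. For $|\omega|=j$, take $l=r=0$ and $p=1$, and let $\Lambda$ decrease to $\Lambda_{2j}$.
\end{proof}

The supremum over all spiders can be computed from their legs alone. Put
\begin{equation}\label{eq:lambda}
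\lambda=\sup_{r\geq1}\,\sup_{i\in I_o}\left(\frac{(\Gamma^{r-1}b)_i}{r!}\right)^{1/r}.
\end{equation}

\begin{lemma}\label{le:lambda}
In every network, $\sup_{l,r,n}S(l,r,n)^{1/(l+nr)}=\lambda$. Consequently $\Lambda_k\leq\lambda k^{\sigma-1}$, and $\sup_k\Lambda_k=\lambda$ when $\sigma=1$.
\end{lemma}

\begin{proof}
Given $i\in I_o$, choose $l$ with $(\Gamma^l)_{oi}>0$. Then
\[
S(l,r,n)\geq(l+nr)^{-l}(\Gamma^l)_{oi}\,g_{r,i}^n .
\]
Letting $n\to\infty$ shows that the supremum is at least $g_{r,i}^{1/r}$. Conversely, suppose that $\lambda<\infty$. Bounding $n-1$ of the factors $g_{r,i}$ by $\lambda^r$ gives
\[
S(l,r,n)\leq\frac{(nr)!}{(l+nr)!}\,\lambda^{(n-1)r}\,\frac{(l+r)!}{r!}\,g_{l+r,o}\leq\lambda^{l+nr}.
\]
Finally, $n!^{1/(l+nr)}\leq n\leq k$ whenever $l+nr\leq k$.
\end{proof}

\section{Infinite Networks of Chen--Fliess Series}
\label{sec:main}

The coefficient growth of the maximal network is measured by
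\[
R_k=\max_{1\leq j\leq k}\big(\|\bar d_o\|_j/j!\big)^{1/j}.
\]
The main theorem compares it with the spider growth.

\begin{theorem}\label{th:estimate}
Let $\sigma,K,M\geq1$ and $\beta\in[0,1]^I$. Every finite or countable network satisfies
\[
\Lambda_k\leq R_k\leq2^{\sigma+6}K^2M\big(\Lambda_{2k}+k^{\sigma-1}\big),\qquad k\geq1 .
\]
\end{theorem}

\begin{proof}
Along an exhaustion by finite subnetworks, $\Gamma$, $b$, the spider weights and $\|\bar d_o\|_j$ all increase to their values for the full network. The same is then true of $\Lambda_k$ and $R_k$. It is therefore enough to treat a finite network.

By \eqref{eq:lower}, $Z=tb^0+\cP Y\succeq tb+\cP Z$. Hence $Z\succeq g_rt^r$ for each $r$, and
\[
Y\succeq\cP^lY\succeq n!^{\sigma-1}\cP^l\big((g_rt^r)^n\big).
\]
The $o$-th component of this inequality gives $\Lambda_k\leq R_k$.

For the upper bound, let
\[
M_1=2^\sigma M,\qquad H(t)=\sum_{q\geq0}M_1^qq!^{\sigma-1}t^q,\qquad\phi=H-1 .
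\]
Since $\binom{n+q}{q}\leq2^{n+q}$, one has $h_n\preceq M_1^nn!^{\sigma-1}H$. Lemma~\ref{le:majorant} then yields
\[
Y\preceq KH\cdot(\beta+\phi(Z)),\qquad Z'\preceq KH\cdot(b+\Gamma\phi(Z)).
\]
Let $\hat Z$ be the formal solution of $\hat Z=tb+\cP\phi(\hat Z)$, and let $\Theta=\int KH$. The series $\hat Z\circ\Theta$ satisfies the second relation with equality. Induction on the degree gives $Z\preceq\hat Z\circ\Theta$, so that
\begin{equation}\label{eq:Ybound}
Y_o\preceq KH\cdot(1+\Psi\circ\Theta),\qquad\Psi=\phi(\hat Z_o).
\end{equation}

Iterating the equation for $\hat Z$ produces the expansion
\[
\Psi=\sum_\omega\Big(\prod_wM_1^{n_w}n_w!^{\sigma-1}\Big)f_\omega(o,1)\,t^{|\omega|}.
\]
Here $w$ runs over the vertices of $[\omega]$ other than leaves, and $n_w$ is the number of children of $w$. Observe that $\sum_wn_w=|\omega|$ and $\sum_w(n_w-1)=N(\omega)-1$. Because $n!\,n'!\leq(n+n'-1)!$ for $n,n'\geq1$, the product is at most $M_1^{|\omega|}N(\omega)!^{\sigma-1}$. The number of forests with $j$ vertices is the $j$-th Catalan number, which is at most $4^j$. By Theorem~\ref{th:spider}, the coefficient of $t^j$ in $\Psi$ is at most $(4M_1\Lambda_{2j})^j$.

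Now fix $k$, and define $t_\ast$ by $1/t_\ast=16KM_1(\Lambda_{2k}+k^{\sigma-1})$. Let $H_k$, $\Theta_k$ and $\Psi_k$ be the truncations after degree $k$. Using $q!\leq k^q$ for $q\leq k$,
\[
H_k(t_\ast)\leq2,\qquad\Theta_k(t_\ast)\leq2Kt_\ast,\qquad\Psi_k(2Kt_\ast)\leq\sum_{j\geq1}2^{-j}=1 .
\]
Truncation does not change the coefficients of degree at most $k$ on the right side of \eqref{eq:Ybound}. Thus $\|\bar d_o\|_jt_\ast^j/j!\leq4K$ for $j\leq k$. This gives $R_k\leq4K/t_\ast$, which is the stated bound.
\end{proof}

The representation theorems of \cite{GE} now extend as follows.

\begin{theorem}\label{th:criteria}
Fix the weights of a network, a vector $\beta\in[0,1]^I$, and $s\geq\sigma\geq1$.
\begin{enumerate}
\item[(a)] If all spider weights are finite, then $d_o$ is well defined for every family in $\cC_\sigma(\beta)$. Its coefficients are the limits of the Lie derivatives \eqref{eq:Lie} over finite subnetworks.
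\item[(b)] If $\sup_k\Lambda_k/k^{s-1}<\infty$, then $d_o$ is well defined and has Gevrey order $s$ for every family in $\cC_\sigma(\beta)$.
\end{enumerate}
If the weights are nonnegative, then each condition is also necessary for its conclusion, even for the single family $(\bar c_i)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:estimate}, all $\|\bar d_o\|_k$ are finite exactly when all spider weights are finite. Since $(k/e)^k\leq k!\leq k^k$, the series $\bar d_o$ has Gevrey order $s$ exactly when $R_k/k^{s-1}$ is bounded. As $s\geq\sigma$, the same theorem shows this to be equivalent to the boundedness of $\Lambda_k/k^{s-1}$. Sufficiency now follows from \eqref{eq:domination} and Lemma~\ref{le:Lie}. For nonnegative weights, the choice $c_i=\bar c_i$ gives $d_o=\bar d_o$, which proves necessity.
\end{proof}

\begin{example}
Existence cannot be decided from paths alone. Let $m=1$ and $\beta=0$, and take $u_o=\sum_{i\geq1}2^{-i}y_i$ and $u_i=(3/2)^iv_1$ for $i\geq1$. Every $S(l,r,1)$ is finite, but $S(1,1,2)=\frac13\sum_i(9/8)^i=\infty$. Indeed, for $c_o=x_1$ and $c_i=x_1^2$ the coefficient of $\tx_0\tx_1^2$ in $d_o$ is the divergent sum $\sum_i(9/8)^i$.
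\end{example}

Convergence is considered next. Suppose $(c_i)\in\cC_1(\beta)$ has constants $K,M$. A \emph{small solution} on $[0,T]$ is a family of continuous functions $y_i$, $i\in I_o$, satisfying \eqref{eq:network}, such that the sums defining $u_{ip}$ converge absolutely almost everywhere and
\begin{equation}\label{eq:small}
M\Big(T+\sum_{p=1}^m\int_0^T|u_{ip}|\,d\tau\Big)\leq\frac12,\qquad i\in I_o .
\end{equation}
This inequality ensures that $F_{c_i}[u_i]$ converges and that $|y_i|\leq2K$.

\begin{theorem}\label{th:convergence}
Let $\lambda$ be given by \eqref{eq:lambda}.
\begin{enumerate}
\item[(a)] If $\lambda<\infty$, then for all $\sigma\geq1$ and all families in $\cC_\sigma(\beta)$ the series $d_o$ is well defined and has Gevrey order $\sigma$. For nonnegative weights, $d_o$ is well defined and locally convergent for all families in $\cC_1(\beta)$ if and only if $\lambda<\infty$.
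\item[(b)] Let $\lambda<\infty$, and let $(c_i)\in\cC_1(\beta)$ have constants $K,M$. Put $\mu=128K^2M(1+\lambda)$ and $\rho=1/(8\mu)$. For every measurable input with $\int_0^T\sup_{a\in A}|v_a|\,d\tau\leq\rho$, the series $y_i=F_{d_i}[v]$, $i\in I_o$, converge absolutely and uniformly. They form the unique small solution satisfying $|y_i|\leq Y_i(\rho)$ for all $i\in I_o$. If $\Gamma$ has bounded row sums on $I_o$, there is no other small solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) combines Theorem~\ref{th:criteria} and Lemma~\ref{le:lambda}.

For (b), discard the nodes outside $I_o$. Any node upstream of some $i\in I_o$ is upstream of $o$. Theorem~\ref{th:estimate} and Lemma~\ref{le:lambda}, applied at $i$, therefore give $\|\bar d_i\|_k\leq\mu^kk!$ for $k\geq1$. Thus $Y_i$ and $Z_i$ converge for $|t|<8\rho$, and \eqref{eq:lower} implies
\[
MZ_i(\rho)\leq Y_i(\rho)-Y_i(0)\leq1/7 .
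\]
Let $\nu=\sup_a|v_a|\geq1$ and $\zeta(t)=\int_0^t\nu\,d\tau$. By \eqref{eq:Ebound}, $F_{d_i}[v]$ converges absolutely and uniformly, and $|y_i(t)|\leq Y_i(\zeta(t))$. The absolute values of all the summands in $u_{i1},\ldots,u_{im}$ add up to at most $\nu\,Z_i'(\zeta)$, whose integral is at most $Z_i(\rho)$. Since $MT\leq M\rho\leq1/8$, inequality \eqref{eq:small} holds. The same majorants allow \eqref{eq:recursion} to be evaluated at $v$ term by term. Induction on $|\xi|$ then gives $F_{e_{i,\xi}}[v]=E_\xi[u_i]$. Summing against $\langle c_i,\xi\rangle$, with the double sum dominated by $Y_i(\rho)$, gives $y_i=F_{c_i}[u_i]$.

Let $\tilde y$ be a second small solution, with node inputs $\tilde u_i$. Every point of the segment joining $u_i$ to $\tilde u_i$ satisfies \eqref{eq:small}. Differentiate $E_\xi$ along this segment, take absolute values inside the integrals, and sum over $|\xi|=n$. The resulting integrand is symmetric in its $n$ time variables, so
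\[
\sum_{|\xi|=n}\big|E_\xi[u_i](t)-E_\xi[\tilde u_i](t)\big|\leq\frac{(2M)^{1-n}}{(n-1)!}\sum_{p=1}^m\int_0^t|u_{ip}-\tilde u_{ip}|\,d\tau .
\]
Multiply by $KM^nn!$ and sum over $n\geq1$. The vector $\Delta=|y-\tilde y|$ then satisfies
\[
\Delta(t)\leq4KM\int_0^t\nu\,\Gamma\Delta\,d\tau .
\]
By \eqref{eq:lower}, $Y'\succeq KM\Gamma Y$, and hence $Y^{(r)}\succeq(KM\Gamma)^rY$. If $|\tilde y|\leq Y(\rho)$, then $r$ iterations give
\[
\Delta(t)\leq2\frac{(4KM\rho)^r}{r!}\Gamma^rY(\rho)\leq2\frac{(4\rho)^r}{r!}Y^{(r)}(\rho).
\]
The right side tends to zero componentwise, because its sum over $r$ is $2Y(5\rho)$. If instead the row sums of $\Gamma$ are at most $\gamma$, the same iteration started from $\Delta_i\leq4K$ gives $\Delta_i\leq4K(4KM\rho\gamma)^r/r!$, which also tends to zero.
\end{proof}

\begin{example}\label{ex:bounded}
If $b_i$ and $\sum_j\Gamma_{ij}$ are at most $\gamma$ for all $i\in I_o$, then $\lambda\leq\gamma$. When $\beta=1$ the row sums are at most $b_i$, and so $\lambda=\sup_{i\in I_o}b_i$. In particular, every finite network, whether additive, multiplicative or mixed, preserves every Gevrey order $\sigma\geq1$. The same holds for the infinite multiplicative networks of Example~\ref{ex:types} with $\sup_i|w_i|<\infty$ and nodes in $\cC_\sigma(1)$. The adjoined nodes remain in this class, since the shuffle product of two series with constants $K,M$ has constants $K^2,2M$.
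\end{example}

For additive networks of arbitrary uniformly locally convergent nodes, cancellation among the weights does not change the criterion. The proof uses the inequalities of Chebyshev and Markov \cite{BE}: if a real polynomial $P$ of degree at most $n$ satisfies $|P|\leq1$ on $[-1,1]$, then $|P(x)|\leq(2|x|)^n$ for $|x|\geq1$, and $|P'|\leq n^2$ on $[-1,1]$.

\begin{theorem}\label{th:additive}
Let $u_i=v_i+\sum_jW_{ij}y_j$ be a finite or countable additive network with real weights. The series $d_o$ is well defined and locally convergent for every uniformly locally convergent family of nodes if and only if
\[
\sup_{i\in I_o}\sum_{j\in I}|W_{ij}|<\infty .
\]
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:convergence} and Example~\ref{ex:bounded}. For necessity, let $\mathcal B$ be the Banach space of families $c=(c_i)$ with finite norm $\sup_{i,\xi}|\langle c_i,\xi\rangle|/|\xi|!$, and put $P_k(c)=\langle d_o,\tx_0^k\rangle$. By assumption, $d_o$ is well defined when $\langle c_i,\xi\rangle=|\xi|!$ for all $i,\xi$. So the maximal network with $\beta=1$ and $\sigma=K=M=1$ has finite coefficients at $o$. It follows that the terms of $P_k$ are uniformly summable on bounded subsets of $\mathcal B$. Thus $P_k$ is continuous, and on each line it is a polynomial of degree at most $k+1$. By the remark after \eqref{eq:lower}, $\gamma_i=\sum_j|W_{ij}|$ is finite for each $i\in I_o$.

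The closed sets
\[
\{c:|P_k(c)|\leq N^{k+1}k!\text{ for all }k\},\qquad N=1,2,\ldots,
\]
cover $\mathcal B$. By Baire's theorem, one of them contains a ball. Chebyshev's inequality on the lines through its center provides a constant $D$ such that $|P_k|\leq D^{k+1}k!$ on the closed unit ball of $\mathcal B$ for all $k$.

Fix $i\in I_o$ and a shortest path $o=i_0,i_1,\ldots,i_l=i$ for which $w=W_{i_0i_1}\cdots W_{i_{l-1}i_l}\neq0$, with $w=1$ if $l=0$. Let $n\geq1$ and $\theta_0,\ldots,\theta_l\in[-1,1]$. Start from $c_j=\operatorname{sgn}(W_{ij})\one$ for all $j$. Add $\theta_qx_1$ to $c_{i_q}$ for $q<l$, and add $\theta_ln!\,x_1^n$ to $c_i$. This family lies in the unit ball. Let $y_j=\sum_k\langle d_j,\tx_0^k\rangle t^k/k!$ and $z=\int Wy$. The nonconstant part of $y_{i_q}$ is $\theta_qz_{i_q}$ for $q<l$, that of $y_i$ is $\theta_lz_i^n$, and all other outputs are constant.

Now extract the coefficient of $\theta_0\cdots\theta_l$ from $y_o$, one variable at a time. Once $\theta_0,\ldots,\theta_q$ have been extracted, they can be set to zero in the remaining factor. Since the path is shortest, $W_{i_qi_{q'}}=0$ for $q'>q+1$. Hence for $q<l$ the only output entering $z_{i_q}$ which still depends on the variables is $y_{i_{q+1}}$. At the last step all outputs are constant and $z_i=\gamma_it$. The coefficient is therefore $w$ times the $l$-fold integral of $(\gamma_it)^n$. With $k=l+n$, this says that
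\[
\partial_{\theta_0}\cdots\partial_{\theta_l}P_k\big|_{\theta=0}=n!\,w\,\gamma_i^n .
\]
Markov's inequality in each variable gives $n!\,|w|\gamma_i^n\leq(k+1)^{2l+2}D^{k+1}k!$. Taking $n$-th roots and letting $n\to\infty$ yields $\gamma_i\leq D$.
\end{proof}

Nodes at rest can tolerate unbounded gains. For a symmetric network driven at its output node, every Gevrey order is decided by the closed walks at that node.

\begin{corollary}\label{co:symmetric}
Suppose that $\Gamma$ is symmetric, $\beta=0$ and $b_i=\delta_{io}$. For $s\geq\sigma\geq1$, the condition in Theorem~\ref{th:criteria}(b) holds if and only if $(\Gamma^k)_{oo}\leq D^kk!^s$ for some $D\geq1$ and all $k$.
\end{corollary}

\begin{proof}
Necessity follows from $(\Gamma^k)_{oo}=(k+1)!\,S(0,k+1,1)$. Conversely, symmetry gives $\|\Gamma^lb\|_{\ell_2}^2=(\Gamma^{2l})_{oo}$. With $D_1=2^sD$, it follows that $\|\Gamma^lb\|_{\ell_2}\leq D_1^ll!^s$ and $\|g_r\|_{\ell_2}\leq D_1^rr!^{s-1}$. For $k=l+nr$, the Cauchy--Schwarz inequality gives
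\[
n!^{\sigma-1}S(l,r,n)\leq\frac{n!^{s-1}}{l!}\|\Gamma^lb\|_{\ell_2}\|g_r\|_{\ell_2}^n\leq D_1^k\,(l!\,n!\,r!^n)^{s-1}.
\]
Since $n!\,r!^n\leq(nr)!$, the right side is at most $D_1^kk!^{s-1}$.
\end{proof}

\begin{example}
Let $I=\{0,1,2,\ldots\}$, $o=0$, $m=\sigma=1$ and $\alpha>0$. Consider the chain
\[
u_0=v_1+y_1,\qquad u_i=i^\alpha y_{i-1}+(i+1)^\alpha y_{i+1},\quad i\geq1 .
\]
There are no closed walks of odd length, and $k!^{2\alpha}\leq(\Gamma^{2k})_{00}\leq(2k^\alpha)^{2k}$. By Corollary~\ref{co:symmetric}, the least Gevrey order $s\geq1$ valid for all nodes at rest is $\max(1,\alpha)$. Convergence for all such nodes therefore holds exactly when $\alpha\leq1$.

The answer is different when $\beta=1$. The row sums and sources occurring in $S(l,r,n)$ are at most $3(l+r)^\alpha$. Put $k=l+nr$. Using $k!/(k-l)!\geq(k/e)^l$ and $r!\geq(r/e)^r$,
\[
S(l,r,n)^{1/k}\leq3e\,(l+r)^\alpha k^{-l/k}r^{-nr/k}.
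\]
For $l\geq r$ this is $O((k/\log k)^\alpha)$, because $x^\alpha e^{-x}$ is bounded on $[0,\infty)$. For $l<r$ one has $nr\geq k/2$, and it is $O(1+k^{\alpha-1/2})$. In the other direction, for large $k$ take $r=1$ and $l=\lceil k/\log k\rceil$. Then
\[
S(l,1,k-l)\geq k^{-l}l^{\alpha(k-l)}\geq l^{\alpha k}(ke^k)^{-1-\alpha}.
\]
By Theorem~\ref{th:estimate}, $R_k$ lies between two positive multiples of $(k/\log k)^\alpha$ for $k\geq2$. So the maximal network has Gevrey order $1+\alpha$ and no smaller order.
\end{example}

\begin{example}
Let $W$ be the adjacency matrix of a Galton--Watson tree with root $o$ and Poisson offspring of mean $\kappa>1$. Set $u_i=\delta_{io}v_1+\sum_jW_{ij}y_j$. The expected number of vertices in generation $r$ with more than $Dr$ children is $O(\kappa^re^{-Dr})$, which is summable for $D>\log\kappa$. Almost surely, then, the degrees within distance $k$ of the root are $O(k)$, and $(\Gamma^k)_{oo}\leq(D'k)^k$ for some random constant $D'$. By Corollary~\ref{co:symmetric}, every uniformly locally convergent family of nodes at rest gives a locally convergent $d_o$. On the event that the tree is infinite, however, its degrees are almost surely unbounded. Then $\lambda=\infty$ for $\beta=1$, and the generating series of the maximal network is not locally convergent.
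\end{example}

\section{Conclusions and Future Work}

For countable networks of nodes with a common bound of Gevrey order $\sigma\geq1$, the worst case growth of the generating series was estimated from both sides by spider weights. This gave criteria for existence, for each Gevrey order $s\geq\sigma$ and, when $\sigma=1$, for local convergence. They are exact for nonnegative weights. The convergence criterion is also exact for additive networks with real weights when all uniformly locally convergent nodes are allowed.

Two questions are not answered here. When the nodes are at rest and the weights have mixed signs, cancellation between different paths might produce convergence even though $\lambda=\infty$. In addition, nodes of Gevrey order less than one are covered by the sufficient conditions for $\sigma=1$, but necessary conditions for this smaller class remain to be found.

\end{document}
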